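# NUMBER AND STRENGTH OF GATES DECIDE THE RETRIEVAL RANGE OF DEEP FORGETTING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer asked for the latest value of a key needs a recency bias to discard overwritten values, yet the same bias hides the value it wants. This conflict was recently analyzed in a two-layer model with data-independent forgetting. We study it at any fixed depth and any width, allowing feedforward blocks, rotary encodings, data-dependent forget gates, and decay rates chosen by the query. Let $n$ be the number of keys, and let $B$ bound the scores and Lipschitz constants. Our main result is a polynomial barrier. Without data-dependent gates, the retrieval range is polynomial in $B$ already for two keys, although every query may choose its own decay and nothing is erased from the cache. The barrier survives polynomially long chains of thought and up to $n-2$ gates of ordinary strength. Both restrictions on the gates are necessary. With $n-1$ ordinary gates the range can be $\exp(\Omega(B))$, and a *single* exponentially strong gate gives range $\exp(\Omega((B/n)^{1/3}))$ for every $n$. Below the barrier, no training data can give Adam more than a polynomial range in its cumulative learning rate $S$. Above it, the optimizer matters exponentially: in an $n$-gate model trained on short sequences from any initialization, Adam with zero stabilizer reaches range $\exp(\Theta(S))$, while gradient descent reaches $O(S^2)$.

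## 1 INTRODUCTION

In latest-value retrieval, a model reads a stream of assignments and must report the current value of a queried key. Anonymous (2027) showed that the optimizer governs how far a two-layer attention model can do this. After training on lags up to $R$, gradient descent (GD) stops at lag $R+2$. Adam is guaranteed a range proportional to its cumulative learning rate. That analysis uses data-independent gates and leaves less constrained Transformers open.

Is a linear range an artifact of so small a model? Practical architectures have several ways to avoid the conflict between recency and retention. They stack layers and use many slopes. The Forgetting Transformer (FoX) lets each token decide how much to forget (Lin et al., 2025). Recent designs let each *query* rescale the decay, so that no forgetting is permanent (Veisi et al., 2025; Prakash et al., 2027). We determine which of these mechanisms can make the range grow faster than every polynomial in the size of the weights.

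**Architecture.** We consider causal softmax networks in which a head penalizes an earlier token by its distance and by the accumulated values of $G$ data-dependent gates. The coefficients may depend on the query. The *scale* $B$ bounds scores and Lipschitz constants. The *gate strength* $\Pi$ bounds the penalty that one token can contribute through one gate. Width and the number of heads are unrestricted.

**Our contribution.** For $n\ge2$ keys and a fixed depth of at least $6n+3$, the best achievable range is as follows.

| Gates | $\Pi\le\mathrm{poly}(B)$ | $\Pi$ unrestricted |
|---|---|---|
| $G=0$ | polynomial in $B$ | polynomial in $B$ |
| $1\le G\le n-2$ | polynomial in $B$ | $\exp(\Omega((B/n)^{1/3}))$ |
| $G\ge n-1$ | $\exp(\Omega(B))$ | $\exp(\Omega(B))$ |

- **A polynomial barrier at every depth.** Theorem 1 proves the polynomial upper bounds for all weights. It therefore also limits trained models, including those trained on long inputs (Corollary 2).
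- **Two ways past the barrier.** One strong gate, read by different heads at different rates, serves all keys at once (Theorem 3). With gates of ordinary strength, exactly $n-1$ are needed (Theorems 1 and 4).
- **An exponential optimizer separation.** With enough gates, Adam learns an exponential range from the short sequences of Anonymous (2027), and GD does not (Theorem 5).

### 1.1 Related work

**Forgetting and learned retrieval.** ALiBi uses constant slopes (Press et al., 2022), and FoX uses data-dependent ones. CABLE and QDecay add query-dependent rescaling (Veisi et al., 2025; Prakash et al., 2027). Our class contains their softplus forms. Sharing one gate among exponentially spaced rates is the parameterization of Mamba (Gu & Dao, 2024). Stick-breaking attention (Tan et al., 2025) and latest exact match attention (Brösamle, 2026) let forgetting depend jointly on the query and the intervening keys, and lie outside our class.

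**Length generalization.** Liu et al. (2023) documented failures on the closely related flip-flop task. Huang et al. (2025) place a flip-flop language outside C-RASP. Softmax is known to lose sensitivity on long inputs (Hahn, 2020; Veličković et al., 2025), but the dilution behind those results is cured by scores logarithmic in the length. Our barrier applies to all subpolynomial scales. In the other direction, polynomially large scores can simulate hard attention (Yang et al., 2024b).

Gated recurrences can store a flip-flop, and with nonnegative gates they stabilize on repeated input (Sarrof et al., 2024; Alsmann et al., 2026). Lemma 7 is a quantitative counterpart for attention. Defeating one layer per level of nested words follows the dot-depth and until hierarchies (Brzozowski & Knast, 1978; Etessami & Wilke, 2000). Yang et al. (2024a) transferred the latter to hard attention. Our constructions use move-to-front lists and stack distance (Mattson et al., 1970).

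**Implicit bias.** Adam with zero stabilizer and a decaying schedule behaves like sign descent (Zhang et al., 2024). Positive stabilizers and other schedules change this behavior (Fan & Szepesvári, 2026; Gronich & Vardi, 2026). Theorem 5 takes its data, odds calculation, and moment-tracking lemma from Anonymous (2027).

## 2 LATEST-VALUE RETRIEVAL WITH GENERAL RECENCY

### 2.1 Task and test error

A stream is a word of records $(a_i,v_i)$ with $a_i\in\{0,\dots,n-1\}$ and $v_i\in\{+,-\}$. Each record is one token. A query token $?a$ follows, naming a key that has occurred. The *target* is the last record with key $a$, and the answer is its value. The target's *lag* is the number of records from it to the end, inclusive.

Let $\mathcal E(r)$ be the largest probability of a wrong answer over streams of at most $r$ records. The *retrieval range* is
$$\varrho=\sup\{r:\mathcal E(r)\le 1/3\}.$$
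Anonymous (2027) bound only the lag and allow any older prefix. That requirement is stronger, so our impossibility results apply to it too. We indicate which positive results meet it.

### 2.2 A deep model

A network of depth $L$ computes states $z_t^0,\dots,z_t^L$ in normed spaces of any dimension. The state $z_t^0$ is the embedding of token $t$. A *gate* $g\in\{1,\dots,G\}$ is a positive function $h_g$ of the state in one layer, with value $h_{g,j}$ at position $j$. Put $h_{0,j}=1$. For an interval $I$ of positions, let $H_g(I)=\sum_{j\in I}h_{g,j}$, so that $H_0$ is distance.

A head in layer $\ell$ reads $z_i=z_i^{\ell-1}$. It has a score $s$, a value map $V$, and *controllers* $\theta_0,\dots,\theta_G$. Each controller is positive or identically zero, and it is zero unless its gate reads a layer below $\ell$. For $i\le t$, the head computes
$$D_t(I)=\sum_{g=0}^G\theta_g(z_t)H_g(I),\qquad 
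\mu_t(i)\propto\exp\Big[s\big(z_t,z_i,\log(1+t-i),(t-i)\omega\big)-D_t((i,t])\Big],\tag{1}$$
and outputs $o_t=\sum_i\mu_t(i)V(z_i)$. Here $\omega\in\mathbb R^F/\mathbb Z^F$ lists the rotary frequencies. On this torus, $\|\cdot\|$ is the largest distance of a coordinate to an integer.

The state $z_t^\ell$ is a function of the layer's head outputs at $t$ and of $z_{t-b}^{\ell-1},\dots,z_t^{\ell-1}$, with padding at the start. This covers feedforward blocks, normalization, and short convolutions. The output logits are a function of $z_t^L$.

ALiBi is the case of a constant $\theta_0$. A FoX head has $\theta_g=1$ for its own gate. A gate shared by several heads is counted once.

## 3 GATE-DEPENDENT RETRIEVAL RANGES

### 3.1 Scale and strength assumptions

A network has *scale* $B\ge2$ if the following hold on its reachable states.

- We have $b\le B$, $|s|\le B$, and $\|V\|\le B$.
- The maps $s$, $V$, $\log h_g$, the logarithms of nonzero controllers, the layer maps, and each output logit are $B$-Lipschitz. Distance between tuples of arguments is the maximum over the arguments.

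Its *gate strength* $\Pi$ is the largest value of $(\sup\theta_g)(\sup h_g)$ over all heads and all $g\ge1$, with $\Pi=1$ if $G=0$. The slope $\theta_0$ may be arbitrarily large or small. Softplus, sigmoid, and exponential activations are all admissible, because their logarithms are 1-Lipschitz.

### 3.2 Main results

**Theorem 1 (Polynomial barrier).** *For all $L,G,F$ and $c\ge2$ there is a constant $C$ with the following property. Take any network with these parameters on $n\ge G+2$ keys, and let $\bar B=\max\{B,\Pi\}$. There are two streams of at most $\bar B^C$ records such that:*

*(a) some key has opposite latest values in the two streams;*

*(b) after every common nonempty continuation of at most $\bar B^c$ tokens, the output logits differ by at most $\bar B^{-c}$.*

*In particular, $\varrho\le\bar B^C$.*

Logits within $\varepsilon$ give distributions within $\varepsilon$ in total variation. So even after a sampled chain of thought, with at most $\bar B^c/4$ generated tokens in all, one of the two streams has error at least $3/8$. The exponent does not depend on the width or on the number of heads and slopes.

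**Corollary 2 (Trained networks).** *Fix an architecture with $G\le n-2$ gates and with ALiBi, rotary, or no positional encoding. Suppose its maps are composed of affine maps, products, Lipschitz activations, and RMS normalization with a positive stabilizer. Suppose its gates and controllers are constants, or softplus or sigmoid functions of such maps. Train all parameters by Adam with $\beta_1^2<\beta_2$, using any data, loss, batch size, and stabilizer. At cumulative learning rate $S$, the range is at most $C(1+S)^C$, with $C$ independent of $S$.*

*Proof.* Attention outputs are convex combinations of values. By induction over layers, all states and Lipschitz constants are therefore polynomially bounded in the parameter norm, and so are $B$ and $\Pi$. Adam's normalized directions are bounded (Appendix D), so that norm is $O(1+S)$. Apply Theorem 1. □

One might expect the barrier to arise because each gate can protect only one key. This is false.

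**Theorem 3 (One strong gate suffices).** *For all $n\ge2$ and $r\ge3$ there is a network with one gate, depth $6n+3$, scale $B=O(n\log^3r)$, and strength $\Pi\le Br^n$ such that $\mathcal E(r)\le e^{-B}$. Its controllers are constants.*

The strength is polynomial in $r$, as Theorem 1 requires for $n\ge3$. An exponential activation produces it from preactivations of size $O(n\log r)$.

**Theorem 4 ($n-1$ ordinary gates suffice).** *For all $n\ge2$ and $B\ge12$ there is a network with $n-1$ gates, depth $2n-1$, scale $B$, and $\Pi\le B$ whose error is at most $e^{-B}$ whenever the target lag is at most $e^{B/3}/20$. The older prefix is arbitrary.*

**Training above the threshold.** Consider $n$ FoX heads. Head $a$ gives a record with key $b$ the score $s_{ab}$ and the gate value $h_{ab}=\mathrm{softplus}(x_{ab})$. It averages the signed values at the last record. The query $?a$ reads this average $\hat v$ from head $a$ and predicts $P(y)=\sigma(yw\hat v)$, where $\sigma$ is the sigmoid. The trainable parameters are $(s_{ab})$, $(x_{ab})$, and $w$.

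We minimize cross-entropy on the population of Anonymous (2027). For $a\ne b$, it consists of the following rows and their value complements:
$$\begin{aligned}
\text{calibration: }&((a,+);?a),\\
\text{recall: }&((a,+),(b,-)^{\ell-1};?a), && 2\le\ell\le R,\\
\text{overwrite: }&((a,-),(a,-),(b,-)^j,(a,+);?a), && 1\le j\le J.
\end{aligned}$$
Calibration has total weight $\kappa>1/2$. All recall rows, and all overwrite rows with $j=1$, have positive weight. At update $\tau$, the three parameter groups use rates $\alpha_s\eta_\tau$, $\alpha_x\eta_\tau$, and $\alpha_w\eta_\tau$, where $\eta_\tau=\eta^*(\tau+1)^{-\gamma}$. Let $S_\tau=\sum_{\tau'<\tau}\eta_{\tau'}$.

**Theorem 5 (Exponential optimizer separation).** *Let $\eta^*>0$ and $\gamma\in(1/2,1]$, and let the multipliers be positive with $\alpha_x>2\alpha_s$. From every initialization, full-batch training satisfies the following.*

*(a) Adam with $0\le\beta_1<1$, $\beta_1^2<\beta_2<1$, and zero stabilizer has $(\log\varrho_\tau)/S_\tau\to2\alpha_s$. For each $\lambda<2\alpha_s$, its error tends to zero uniformly over lags up to $e^{\lambda S_\tau}$ and arbitrary older prefixes.*

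*(b) GD has $\varrho_\tau=O(S_\tau^2)$.*

## 4 WHY THE GATES SELECT DIFFERENT RANGES: PROOF SKETCHES

**Repetition hides a block.** A network barely notices the deletion of one of $N$ consecutive copies of a word. Each head has total attention one and average penalty $O(B)$. Hence some copy both receives little attention and contributes little decay, and we may regard that copy as the deleted one.

**Each level of nesting defeats one layer.** A query can choose a slope matched to any single period, so one repeated pattern is not enough. Suppose two blocks leave opposite values but look alike, afterwards, to the first $j-1$ layers. We alternate them many times and append a much longer filler. A head in layer $j$ then has two options. If it decays quickly, it cannot see past the filler. If it decays slowly, it cannot single out the last block. After $L$ levels, the value is hidden from the whole network.

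**Each key activates another gate.** A gate of ordinary strength escapes this argument only if it is active somewhere in the nested word and nearly idle on some piece of the filler. We use the entire hard word for the previous keys as the filler for the next key. The number of active gates must then increase with every key.

**A strong gate can share its work.** The network can estimate lags up to constant factors. It uses them to estimate how many distinct keys have appeared since the current key was last written, and sets the gate to $r$ raised to that number. After a target, only $O(n\log r)$ records can have a gap long enough to count the target's key. The other records add little penalty in comparison. The value can therefore be relayed to the end in $O(n)$ attention steps.

## 5 DISCUSSION

Depth, width, and query-dependent decay do not remove the conflict between recency and retention. They can raise the degree of a polynomial. Enough gates, or one strong gate, change the growth class, and the optimizer then affects whether training uses that capacity.

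The exponent given by our proof is at least exponential in $L$, so Theorem 1 classifies growth rates and gives no numerical limit for deployed models. The true exponent is at least $L-3$ (Remark 11). Gates and controllers with an exact ReLU, including QDecay's default, violate our assumption on logarithms and remain open. Theorem 5 uses fixed head selection and a zero stabilizer, and we do not claim that its GD bound is tight. We do not know whether training finds the one-gate construction.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Sections 2 and 3 contain all assumptions, and Appendices A–D contain the proofs.

## AI USE STATEMENT

The results and text were produced by Claude, an AI model. The proofs have not been machine-checked.

## ORGANIZATION OF THE APPENDICES

Appendix A proves the barrier. Appendices B and C give the two constructions, and Appendix D analyzes training. They can be read independently. Throughout, $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$.

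## A PROOF OF THEOREM 1

Dividing a gate by its supremum and multiplying its controllers by the same number does not change the network. We may also round $c$ up to an integer and replace $B$ by any larger integer bounded by a polynomial in $\bar B$. We therefore assume
$$h_{g,j}\le1\quad(g\ge0),\qquad \theta_g\le B\quad(g\ge1),$$
and that $B$ exceeds any required constant depending on $(L,G,F,c)$. In particular, the words of polynomial length constructed below are shorter than $e^B$. We consider only inputs of length at most $e^B$.

For words $X,X'$, compare the runs on $XY$ and $X'Y$ at corresponding positions of $Y$. Let $d_\ell(X,X')$ be the largest distance between their states, over all layers up to $\ell$, all such positions, and all admissible $Y$. Appending a common word does not increase $d_\ell$. The triangle inequality holds along any chain of words that are no longer than its longer end.

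### A.1 Deleting a block

Fix a head and a query position $t$, and write $D_i=D_t((i,t])$. Since $D_t((t,t])=0$, we have $\mu_t(i)\le e^{2B-D_i}$. Taking logarithms and bounding the entropy of $\mu_t$ by $B$ gives
$$\sum_i\mu_t(i)D_i\le3B.\tag{2}$$

**Lemma 6 (Deletion).** *Consider a head of layer $\ell$ in the runs on $XWY$ and $XY$, with primes marking the second run. Let $I$ be the positions of $W$, let $p=|W|$, and let the query be the $d$-th token of $Y$, at position $t$ of the first run. Suppose all states below layer $\ell$ differ by at most $\delta$ on the first $d$ tokens of $Y$. Then*
$$\|o-o'\|\le90B^3\big(\delta+\min\{E_1,E_2\}\big),$$
*where, writing $\mu(X)$ for the attention on the positions of $X$,*
$$E_1=\mu(X)+\mu(I)+\mu'(X),\qquad E_2=\mu(I)+D_t(I)\big(\mu(X)+\mu'(X)\big)+\|p\omega\|+p/d.$$

*Proof.* Assume $B\delta\le1$, since otherwise the bound is trivial. Pair corresponding positions of $Y$. In each pair, scores and values differ by at most $B\delta$. Gates and controllers each differ by a factor of at most $e^{B\delta}$. Hence the penalties satisfy
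$$|D-D'|\le(e^{2B\delta}-1)\min\{D,D'\}\le7B\delta\min\{D,D'\}.$$

For the bound with $E_2$, also pair each position of $X$ with itself. The states in such a pair coincide. The score bound grows by at most $B(\|p\omega\|+p/d)$, and the penalty bound grows by $D_t(I)$.

Let $\xi,\xi'$ denote unnormalized attention weights, with totals $\Xi,\Xi'$. Apply $|\xi-\xi'|\le\max\{\xi,\xi'\}\,|\log\xi-\log\xi'|$ to every pair, and use (2) in both runs. For either choice $E\in\{E_1,E_2\}$,
$$\sum_{\text{pairs}}|\xi-\xi'|+(\text{unpaired weight})\le(\Xi+\Xi')(22B^2\delta+BE).$$
After normalization, the attention vectors are within $4(22B^2\delta+BE)$ in $\ell_1$. Multiplying by $\|V\|\le B$ and adding the value error $B\delta$ proves the lemma. □

### A.2 Repetition

**Lemma 7 (Pumping).** *There is $C_0=C_0(L)$ such that, for every $X$, every nonempty $W$, and every $N\ge2LB$,*
$$d_L(XW^{N+1},XW^N)\le B^{C_0}\big(1/N+\||W|\omega\|\big).$$

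*Proof.* Let $p=|W|$ and $m=\lfloor N/(2L)\rfloor\ge B$. Fix a continuation, and compare position $t$ of the longer run with position $t-p$ of the shorter run. Let $\delta_\ell$ be the largest state difference in layers up to $\ell$ over all $t>|X|+(2m\ell+1)p$. Then $\delta_0=0$.

Fix such a $t$ with $\ell\ge1$, and a head of layer $\ell$. The shorter input arises by deleting any one of the $m$ copies of $W$ numbered $2m(\ell-1)+1,\dots,2m(\ell-1)+m$. For each of them, Lemma 6 applies with $\delta=\delta_{\ell-1}$ and $d>mp$. We may again assume $B\delta\le1$.

Write $\mu({<}I)$ for the attention on positions before a copy $I$. The copies are disjoint, so $\sum_I\mu(I)\le1$. Exchanging sums and using (2),
$$\sum_I D_t(I)\,\mu({<}I)\le\sum_i\mu(i)D_i\le3B.$$
These copies lie in the common prefix of the runs and before $t-p$, so their gate values agree in both runs. The controllers differ by a factor of at most $e$. Hence also $\sum_ID_t(I)\,\mu'({<}I)\le3eB$.

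Some copy therefore has $E_2\le13B/m+\|p\omega\|$. The choice may depend on the head. The $b$ preceding states read by the layer map are covered by $\delta_{\ell-1}$, because $m\ge B$. Thus
$$\delta_\ell\le90B^4\big(\delta_{\ell-1}+13B/m+\|p\omega\|\big).$$
Iterate this bound and use $m\ge N/(4L)$. Since $2mL\le N$, the bound on $\delta_L$ covers the whole continuation. □

### A.3 Hiding a value one layer at a time

Let $C_1$ be a large integer depending only on $L$ and $G$. Define
$$N_L=B^{C_1+c+1},\qquad N_{j-1}=B^{C_1}N_j^2\quad(2\le j\le L).$$
Call a gate *active* on an interval $I$ of a run if $H_g(I)\ge1/N_1$.

Let $u$ be a nonempty stream of polynomial length in which key $k$ does not occur. For an integer $q\ge1$, put $U_0^\pm=(k,\pm)^{q|u|}$. For $1\le j\le L$, define
$$P_j=(U_{j-1}^+U_{j-1}^-)^{N_j},\qquad U_j^+=P_jU_{j-1}^+Z_j,\qquad U_j^-=P_jZ_j,\tag{3}$$
where $Z_j$ consists of $N_1^2\,|P_jU_{j-1}^+|$ copies of $u$. We call the copies of $u$ introduced in this way *fillers*. By induction, the latest value of $k$ in $U_j^\pm$ is $\pm$.

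All these words have lengths divisible by $q|u|$. The ratio $\rho=|U_L^+|/(q|u|)$ is polynomial in $B$ and does not depend on $q$. By Dirichlet's simultaneous approximation theorem, some $q\le(\rho N_1)^F$ satisfies $\|q|u|\omega\|\le1/(\rho N_1)$. Fix this $q$. Then $|U_L^+|$ is polynomial in $B$, and
$$\|p\omega\|\le1/N_1\quad\text{for every multiple }p\le|U_L^+|\text{ of }q|u|.\tag{4}$$

Call the occurrence of $U_j^+$ at the end of $XU_j^+$ *uniform* if every gate is either active on all of its fillers or inactive on the whole occurrence. The occurrences of $U_{j-1}^+$ displayed in (3) inherit this property.

**Lemma 8 (Layer elimination).** *If $1\le j\le L$ and the occurrence of $U_j^+$ after $X$ is uniform, then*
$$d_j(XU_j^+,XU_j^-)\le B^{C_1}/N_j.$$

*Proof.* We induct on $j$. Write $U^\pm=U_{j-1}^\pm$, $P=P_j$, $Z=Z_j$, and $N=N_j$. Exponents written $O(1)$ depend only on $L$ and $G$, and $C_1$ is chosen to exceed them.

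*Layers below $j$.* In $XPU^+$, replace the $N+1$ displayed copies of $U^+$ by $U^-$, one at a time from right to left. When a copy is replaced, everything before it is still unchanged. By causality, its occurrence is still uniform. Each replacement therefore costs at most $1/N^2$ in $d_{j-1}$ by induction, and nothing if $j=1$. The result is $X(U^-)^{2N+1}$.

The same procedure turns $XP$ into $X(U^-)^{2N}$. Lemma 7 and (4) compare the two results. No word in this chain is longer than $XPU^+$, so
$$\delta:=d_{j-1}(XPU^+,XP)\le\frac{2N+1}{N^2}+\frac{2B^{C_0}}N\le\frac{B^{O(1)}}N\le\frac1B.$$

*Layer $j$.* Fix a head and a query position $t$ in a continuation after $Z$. Apply Lemma 6, taking $I$ to be the last $U^+$ before $Z$. There are two cases.

Suppose $D_t(Z)\ge40B$. In the shorter run the corresponding penalty is at least $40B/e^2\ge5B$. In both runs, the attention on all positions before $Z$ is at most $e^Be^{2B-5B}\le1/N$. Hence $E_1\le2/N$.

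Suppose instead that $D_t(Z)<40B$. For $g=0$ and for every gate active on all fillers,
$$H_g(Z)\ge N_1|PU^+|\ge N_1H_g(PU^+).$$
Each remaining gate contributes at most $B/N_1$ to $D_t(PU^+)$. Therefore
$$D_t(PU^+)\le(40+G)B/N_1\le1.\tag{5}$$

It remains to bound $\mu(I)$. Apply Lemma 7 with $W=U^+U^-$ and continuation $U^+$. For $N/2\le i<N$, the states on the copies of $U^+$ after $XW^i$ and after $XW^{i+1}$ differ by at most $3B^{C_0}/N$. So the last $M=\lfloor N/(3B^{C_0+1})\rfloor$ copies before $I$ have states within $1/B$ of those on $I$.

Their rotary phases are within $1/B$ of those on $I$, by (4). Their logarithmic distances are within $|PU^+|/|Z|\le1/B$. Thus their scores differ from those on $I$ by at most one, and by (5) so do their penalties. Each of these copies receives attention at least $e^{-2}\mu(I)$, which forces $\mu(I)\le e^2/M$. Together with (4), (5), and $p/d\le1/N$, this gives $E_2\le B^{O(1)}/N$.

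In both cases, the head outputs differ by at most $B^{O(1)}/N$. The preceding states read by the layer map differ by at most $\delta$, because $|Z|\ge B$. The layer-$j$ states therefore differ by at most $B^{C_1}/N$. □

### A.4 Counting active gates

Let $u_0=(0,+)$. For $k=1,\dots,G+1$, let $u_k$ be the word $U_L^+$ built from key $k$ and filler $u_{k-1}$. These keys exist because $n\ge G+2$, and every $u_k$ has polynomial length. Run the network on $u_{G+1}$, and consider the occurrences of the words $u_k$ given by this recursion.

We claim that some occurrence with $k\ge1$ is uniform. Suppose none is. We show by induction that at least $k$ gates are active on every occurrence of $u_k$. This is trivial for $k=0$.

Suppose at most $k-1$ gates are active on an occurrence of $u_k$. Each of its fillers has at least $k-1$ active gates, and a gate active on a filler is active on the whole occurrence. So every filler has exactly the same active gates as the whole occurrence. The occurrence is then uniform, a contradiction. For $k=G+1$ the induction requires more than $G$ gates, which proves the claim.

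Let $X$ be the prefix before a uniform occurrence of $u_k=U_L^+$. The streams $XU_L^+$ and $XU_L^-$ have opposite latest values for key $k$. Lemma 8 bounds their distance $d_L$ by $B^{-c-1}$, so their output logits differ by at most $B^{-c}$. On the continuation $?k$, one stream has error at least $(1-B^{-c})/2>1/3$. □

## B PROOF OF THEOREM 3

Streams have at most $r$ records. States carry the sup norm and retain all previously computed features, including the one-hot token.

### B.1 Comparisons, lags, and the gate

Let $\phi_i,\psi_i$ be functions of the state at position $i$, and let $D_i$ be a penalty as in (1). Put $\beta=\log(3r)$. A head with score $\log(e^{\beta\phi_i}+e^{\beta\psi_i})$, penalty $\beta D_i$, and value $\sigma(\beta(\phi_i-\psi_i))$ outputs
$$o=\frac{\sum_ie^{\beta(\phi_i-D_i)}}{\sum_ie^{\beta(\phi_i-D_i)}+\sum_ie^{\beta(\psi_i-D_i)}}.$$
Call $\mathrm{clip}(2o-\tfrac12)$ the *test* of $\phi$ against $\psi$. Each sum has at most $r$ terms, so
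$$\text{test}=\begin{cases}1&\text{if }\max_i(\phi_i-D_i)\ge\max_i(\psi_i-D_i)+1,\\0&\text{if }\max_i(\phi_i-D_i)\le\max_i(\psi_i-D_i)-1.\end{cases}\tag{6}$$

Let $A_b(t)$ be the lag of key $b$ after $t$ records, or $\infty$ if it has not occurred. The *gap* of record $t$ is $A_{a_t}(t-1)$. Put $\Lambda=\lceil\log_2r\rceil+10$.

For $0\le m<\Lambda$, layer 1 tests $3\cdot\mathbf 1[a_i=b]$ against the constant $1$, with $D_i=2^{-m}(t-i)$. The result is $1$ if $A_b(t)\le2^m$ and $0$ if $A_b(t)\ge2^{m+2}$. Summing the complements gives $\lambda_b(t)\in[0,\Lambda]$ with
$$\big|\lambda_b(t)-\min\{\log_2A_b(t),\Lambda\}\big|\le2.\tag{7}$$
Set $\lambda_b(0)=\Lambda$. Layer 2 stores each $\lambda_b(t-1)$ and the logarithm of the only gate,
$$h_{1,t}=r^{\pi_t},\qquad\pi_t=\sum_{c=0}^{n-1}\mathrm{clip}\big(\lambda_{a_t}(t-1)-\lambda_c(t-1)+5\big).$$
By (7), key $c$ contributes $1$ to $\pi_t$ if $A_c(t-1)$ is at most the gap of record $t$. We will use two facts.

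- **(P1)** Suppose an interval contains $m$ distinct keys. Among their first occurrences in the interval, the last has $\pi\ge m$. Indeed, the other $m-1$ keys have been written since that record's key was last written.
- **(P2)** If record $t$ has a finite gap and $A_c(t-1)$ is at least $512$ times that gap, then $c$ contributes $0$ to $\pi_t$. This is immediate from (7).

### B.2 Relaying a value

We maintain *evidence* $e_b^v(t)\in[0,1]$ for each key $b$ and sign $v$. Initially it is the indicator that record $t$ equals $(b,v)$. Evidence is *sound* if $e_b^v(t)>0$ implies that $b$ has latest value $v$ at time $t$.

Put $Q=2^{22}n\log r$ and $K=(2Q+1)(\Lambda+6)$. One *round* is a layer that runs the following test for every $b$ and $v$, each $g\in\{0,1\}$, and each $\theta=(\Lambda+6)2^{-m}$ with $0\le m\le(n+1)\log_2r$:
$$\phi_i=\lambda_b(i)+Ke_b^v(i),\qquad D_i=\theta H_g((i,t]),$$
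$$\psi_i=\max\big\{\Lambda+5,\ K\,\mathbf 1[a_i=b]+\lambda_b(i-1)+5-\theta h_{g,i}\big\}.$$
It replaces $e_b^v(t)$ by the maximum of its old value and the results of these tests.

**Lemma 9 (Jumps).** *A round preserves soundness. Moreover, suppose $e_b^v(j)=1$ and $b$ is not written in $(j,t]$. Suppose that, for some $g\in\{0,1\}$,*
$$H_g((j,t])\le Q\,H_g([i,j])\tag{8}$$
*for every record $i\le j$ with key $b$ and gap greater than $A_b(j)/1024$. Then $e_b^v(t)=1$ after the round.*

*Proof.* For soundness, suppose $b$ does not have latest value $v$ at time $t$, and take any $j\le t$. If $e_b^v(j)=0$, then $\psi_j\ge\phi_j+1$. Otherwise $b$ is written in $(j,t]$. Let $i$ be its first such record. Then $A_b(i-1)\ge A_b(j)$, so $\lambda_b(i-1)\ge\lambda_b(j)-4$. Consequently,
$$\psi_i-D_i\ge K+\lambda_b(j)+1-\theta H_g([i,t])\ge\phi_j-D_j+1.$$
By (6), every test returns $0$.

For the jump, let $\nu$ be the least value of $H_g([i,j])$ over the records in (8). The first record of $b$ has infinite gap, so $\nu$ exists, and $1\le\nu\le r^{n+1}$. Choose the available $\theta$ with $\Lambda+6\le\theta\nu<2(\Lambda+6)$. By (8),
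$$\phi_j-D_j\ge K-2Q(\Lambda+6)=\Lambda+6.$$
This exceeds $\psi_i-D_i$ by at least one whenever $\psi_i=\Lambda+5$.

Every other $i$ has key $b$, so $i\le j$, and
$$(\phi_j-D_j)-(\psi_i-D_i)=\lambda_b(j)-\lambda_b(i-1)-5+\theta H_g([i,j]).$$
If the gap of $i$ is at most $A_b(j)/1024$, then $\lambda_b(j)-\lambda_b(i-1)\ge6$ by (7). Otherwise $\theta H_g([i,j])\ge\Lambda+6$. In both cases the difference is at least one, and the test returns $1$. □

For $g=0$ we have $H_0([i,j])\ge A_b(j)$. A round can therefore always multiply the lag reached by $Q$. We call this a *distance jump*.

### B.3 Reaching the end

**Lemma 10.** *Let $(b,v)$ at position $i_*$ be the last record of key $b$. After $6n$ rounds, $e_b^v(t)=1$ at every record $t\ge i_*$.*

*Proof.* Write $A(t)=t-i_*+1$, and let $o_c=A_c(i_*)$ for $c\ne b$. Call $t>i_*$ *critical* if it is the first occurrence of some key after $i_*$, or if $A(t)\in[o_c/1024,\,1024\,o_c]$ for some $c$.

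The critical positions form at most $n-1$ points and $n-1$ intervals. Each can be crossed by one distance jump, because $Q\ge2\cdot1024^2$. The remaining positions form at most $2n-1$ intervals. One distance jump enters such an interval $[j,t]$. It suffices to show that one jump with $g=1$ crosses it.

On $[j,t]$, each $c\ne b$ is either *near*, with $o_c<A/1024$ throughout, or *far*, with $o_c>1024A$ throughout. Let $i_0$ be the earliest among $i_*$ and the last records before $i_*$ of the near keys. Then $i_*-i_0<A(j)/1024$. Let $m$ be the number of distinct keys in $[i_0,j]$.

*Right side of (8).* Let $i$ be a record of $b$ with gap greater than $A(j)/1024$. Either $i<i_0$, or $i$ is the first occurrence of $b$ in $[i_0,j]$. In both cases, $[i,j]$ contains the last of the first occurrences in $[i_0,j]$. By (P1), $H_1([i,j])\ge r^m$.

*Left side of (8).* Take $t'\in(j,t]$. It is not critical, so the previous record of its key is at some $t''>i_*$. Its gap $t'-t''$ is less than $A(t')$. A key absent from $[i_0,j]$ is far, and it is also absent from $(j,t]$. By (P2), it contributes nothing to $\pi_{t'}$. Thus $\pi_{t'}\le m$.

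Key $b$ is one of the $m$ keys. By (P2), it can contribute only if $A(t'-1)<512(t'-t'')$. This implies $A(t')>(1+1/512)A(t'')$, which can happen for at most $513\log r$ records of each key. All other records have $\pi\le m-1$. Hence
$$H_1((j,t])\le513\,n(\log r)\,r^m+r\cdot r^{m-1}\le Qr^m.$$
So (8) holds at $t$ and at all earlier positions of the interval. The total number of rounds is at most $2(n-1)+2(2n-1)<6n$. □

A last layer reads the evidence for the queried key at the preceding position and outputs the logits $Be_b^\pm$. By Lemmas 9 and 10, the error is $\sigma(-B)\le e^{-B}$.

It remains to check the scale. The functions $\phi$ and $\psi$ are bounded by $O(K)$. They are $O(K)$-Lipschitz in the stored features, because $\theta h_{g,i}\le K$ wherever $\psi_i>\Lambda+5$. Scores and values thus have bounds and Lipschitz constants $O(\beta K)=O(n\log^3r)$. The layer maps are $O(n\log r)$-Lipschitz. Finally, the controllers are at most $\beta(\Lambda+6)\le B$, and the gate is at most $r^n$. □

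**Remark 11 (The exponent grows with depth).** Lemma 9 holds for every $Q\ge1$. Omit the gate and use $L-3$ rounds with $Q=\lceil r^{1/(L-3)}\rceil$. Distance jumps then reach lag $r$ at scale $O(Q\log^2r)$. For fixed $L\ge4$, networks without gates therefore attain range $B^{L-3-o(1)}$.

## C PROOF OF THEOREM 4

Let $\beta=B/3\ge4$ and $r=e^\beta/20$.

**Copying from the last flag.** Suppose positions carry flags $f_i\in[0,1]$ and payloads with entries in $[0,1]$. Use a head with score $\beta f_i$, gate $\mathrm{softplus}(\beta(3f_i-1))$, and controller $1$. Suppose $f_j=1$, the payload at $j$ is binary, $f_i=0$ on $(j,t]$, and $t-j\le r$.

Relative to position $j$, later positions have total weight at most $re^{-\beta}\exp(re^{-\beta})<0.06$. Earlier positions, whatever their flags, have total weight at most
$$e^{-2\beta}\sum_{k\ge0}\sigma(\beta)^k\le2e^{-\beta}<0.04.$$
Applying $\mathrm{clip}(2o-\frac12)$ to each output coordinate recovers the payload at $j$ exactly.

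**A move-to-front list.** We maintain slots $0,\dots,n-1$, each holding a one-hot key and a value bit. Slot $0$ is the current record. For $j\ge1$, one layer computes
$$f_t^j=1-\max_{j'<j}\big(\text{coordinate }a_t\text{ of the key in slot }j'\text{ at time }t-1\big)$$
and takes slot $j-1$ at time $t-1$ as the payload. The next layer copies from the last flag into slot $j$. When exact, these are the update rules for the list of distinct keys ordered by recency.

Let $i_*$ be the target, with lag at most $r$. Consider the ideal list formed from the records at positions $i_*$ and later, and let $t_j$ be the first time it has $j+1$ entries. We claim that slot $j$ is exact from time $t_j$ on. This is clear for $j=0$. For $j\ge1$, the lower slots are exact from time $t_j-1$ on. So the flags and payloads of slot $j$ are exact from time $t_j$ on, and $f_{t_j}^j=1$. The copying estimate proves the claim for every older prefix.

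At the query, compute $f^1,\dots,f^n$ using the queried key, and set $f^0=1$. If that key is in slot $p$ of the ideal list, then $f^j=1$ for $j\le p$ and $f^j=0$ for $j>p$. Hence
$$y=\max_j\min\{f^j,\ 1-f^{j+1},\ \text{value bit of slot }j\text{ at the last record}\}$$
is the answer bit. The logits $By$ and $B(1-y)$ give error at most $e^{-B}$. The network has $2n-1$ layers and $n-1$ gates. Its layer maps are 2-Lipschitz in the sup norm. Its gates are at most $2\beta+1\le B$ and have $B$-Lipschitz logarithms. □

## D PROOF OF THEOREM 5

Constants $C$ may depend on the population, the hyperparameters, and the initialization. The schedule gives $S_\tau\to\infty$ and $\eta_\tau(1+S_\tau)\to0$. Adam starts from zero moments and uses $0/0=0$. We use two facts from Anonymous (2027, Eq. 102 and Lemma 11).

- **(A1)** If $\beta_1^2<\beta_2$, Adam's normalized direction is uniformly bounded for every nonnegative stabilizer. This is Cauchy–Schwarz applied to the moment sums.
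- **(A2)** Suppose a gradient coordinate eventually has a fixed nonzero sign and the ratio of its consecutive values tends to one. With zero stabilizer, the normalized direction then tends to that sign. This is dominated convergence in both moment sums, after division by the current gradient or its square.

### D.1 Odds and the decoder

Let $\Delta_{ab}=s_{aa}-s_{ab}$. The ratios of non-target to target attention on recall and overwrite rows are
$$T_\ell=e^{-\Delta_{ab}}\sum_{k=1}^{\ell-1}e^{kh_{ab}},\qquad 
T_j'=e^{-h_{aa}}\Big[e^{-\Delta_{ab}}\sum_{k=0}^{j-1}e^{-kh_{ab}}+e^{-jh_{ab}}(1+e^{-h_{aa}})\Big].$$
A row with odds $T$ has signed average $m(T)=(1-T)/(1+T)$ and loss $\mathrm{softplus}(-wm(T))$. The derivative of this loss in $T$ is
$$K(T)=\frac{2w\,\sigma(-wm(T))}{(1+T)^2}.$$

Let $\mathcal L$ be the population loss. Since $|\partial_w\mathcal L|\le1$, both optimizers move $w$ by $O(\eta_\tau)$, and $|w_\tau|\le C(1+S_\tau)$. Choose $w_b>0$ with $\sigma(w_b)<\kappa$. Calibration gives
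$$-\partial_w\mathcal L\ge\kappa-\sigma(w_b)>0\qquad\text{whenever }w\le w_b.$$

If $w_\tau\le w_b/2$ and $\tau$ is large, any fixed number of preceding iterates also satisfy $w\le w_b$. Adam's first moment then has the same sign and is bounded away from zero, while its second moment is at most one. Both optimizers therefore increase $w$ by at least $\eta_\tau/C$. The rates tend to zero and have divergent sum, so eventually $w_\tau\ge w_b/4$. We work beyond that time.

### D.2 Adam

Each derivative of $\mathcal L$ in $s$ or $x$ is a finite sum of terms. Each term is a constant times $K(T)$ times an exponential of a fixed linear form in $(\Delta,h)$, possibly times $\sigma(x)$. The logarithm of its magnitude has gradient $O(1+w)$. By (A1), it changes by $O(\eta_\tau(1+S_\tau))\to0$ per update. So (A2) applies to every coordinate in which the terms of one sign make up a fraction of the total magnitude tending to one.

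All terms increase $s_{aa}$ and $x_{aa}$, and all terms decrease $s_{ab}$ for $b\ne a$. Hence
$$\Delta_{ab}/S_\tau\to2\alpha_s,\qquad h_{aa}/S_\tau\to\alpha_x.$$

For $x_{ab}$ with $b\ne a$, recall and overwrite rows pull in opposite directions. Since $\alpha_x>2\alpha_s$, eventually
$$T_j'\le Ce^{-h_{aa}}\le e^{-\Delta_{ab}}\le T_2.$$
Put $\chi=2w\,\sigma(-wm(T_2))$. Then $K(T_j')\le\chi$, so the overwrite contribution to $\partial\mathcal L/\partial h_{ab}$ has magnitude at most $C\chi e^{-h_{aa}-h_{ab}}$. The recall row with $\ell=2$ contributes a positive constant times
$$\chi\,\frac{T_2}{(1+T_2)^2}\ge\frac\chi4\min\{T_2,1/T_2\}\ge\frac\chi4\,e^{-\Delta_{ab}-h_{ab}}.$$
The ratio is at most $Ce^{\Delta_{ab}-h_{aa}}\to0$. By (A2), $x_{ab}/S_\tau\to-\alpha_x$, and so $h_{ab}=e^{-(\alpha_x+o(1))S_\tau}$.

All training odds now tend to zero. Thus $-\partial_w\mathcal L$ is eventually a positive combination of terms $m\,\sigma(-wm)$ with $m\ge1/2$. These terms also vary slowly, so (A2) gives $w_\tau\to\infty$.

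Take any stream with query $a$ and target lag at most $r=e^{\lambda S_\tau}$, where $\lambda<2\alpha_s$. Over $b\ne a$, let $\Delta$ be the least $\Delta_{ab}$, and let $h_-$ and $h_+$ be the least and greatest $h_{ab}$. The odds against the target are at most
$$re^{-\Delta+rh_+}+\frac{e^{-h_{aa}}}{1-e^{-h_{aa}}}+\frac{e^{-\Delta-h_{aa}}}{1-e^{-h_-}}.$$
The three terms account for newer records, older records of $a$, and older records of other keys. The first tends to zero because $\lambda<2\alpha_s<\alpha_x$. The second tends to zero because $h_{aa}\to\infty$. The third equals $e^{-(2\alpha_s+o(1))S_\tau}$. So the error tends to zero uniformly.

Conversely, a recall row of length $r$ has odds at least $(r-1)e^{-\Delta_{ab}}$. Its error is at least $1/2$ once $r\ge1+e^{\Delta_{ab}}$. This proves (a).

### D.3 Gradient descent

Fix $a$. Put $U_b=\Delta_{ab}-(R-1)h_{ab}$ and $U=\min_{b\ne a}U_b$. An update can increase $U_b$ only through the score gradients of head $a$ or through the recall part of the gradient in $x_{ab}$.

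Since $K\le2w$, each of these is at most $Cwe^{-U}$. Each is also at most $Cw$, because $TK(T)\le w/2$ and $\log T$ has bounded derivatives. Therefore
$$U_{\tau+1}\le U_\tau+C\eta_\tau(1+S_\tau)\min\{1,e^{-U_\tau}\}.$$
The added term is bounded, so $e^{U_{\tau+1}}\le e^{U_\tau}+C\eta_\tau(1+S_\tau)$. Summing gives $e^{U_\tau}\le C(1+S_\tau)^2$.

Let $b$ attain the minimum. The recall row of length $r\ge R$ for the pair $(a,b)$ has odds at least $(r-R+1)e^{-U}$. Its error is at least $1/2$ once $r\ge R+e^U$. Hence $\varrho_\tau=O(S_\tau^2)$, which proves (b). □
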